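# A SHORT PROOF OF STRONG CONVERGENCE OF A RELAXED EXTRAGRADIENT METHOD FOR A SYSTEM OF VARIATIONAL INEQUALITIES AND STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao and Dong proved that a relaxed extragradient scheme in a real Hilbert space converges strongly to a common fixed point of $N$ strict pseudo-contractions which also solves a system of variational inequalities with inverse-strongly monotone operators. They assume that such a point exists and impose control conditions on the parameters. We give a short, self-contained proof from one inequality and one weakly convergent subsequence. Neither boundedness nor asymptotic regularity of the iterates is established beforehand, and there is no division into cases. The proof allows any contraction coefficient below $1$ and does not use their two slow-variation conditions; their other hypotheses are retained.

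*Mathematics Subject Classification:* 47H09, 47H10, 49J40.

*Keywords:* Viscosity approximation, strict pseudo-contraction, inverse-strongly monotone mapping, system of variational inequalities.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. The projection $P_Cx$ of $x\in H$ is the only point of $C$ satisfying

$$\langle x-P_Cx,\;z-P_Cx\rangle\le 0,\qquad \forall z\in C. \tag{1.1}$$

Adding two instances of (1.1) gives

$$\|P_Cx-P_Cy\|^2\le\langle x-y,\;P_Cx-P_Cy\rangle,\qquad\forall x,y\in H, \tag{1.2}$$

so $P_C$ is nonexpansive.

We write $F(T)$ for the fixed point set of $T:C\to C$. For $\kappa\in[0,1)$, we call $T$ a *$\kappa$-strict pseudo-contraction* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$

The case $\kappa=0$ is nonexpansiveness. A *contraction with coefficient $\rho\in[0,1)$* is a $\rho$-Lipschitz self-mapping of $C$. An operator $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, when $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

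Given $A,B:C\to H$ and $\lambda,\mu>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,\;x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,\;x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.3}$$

By (1.1), these two lines say that $x^*=P_C(y^*-\lambda Ay^*)$ and $y^*=P_C(x^*-\mu Bx^*)$. Put

$$G=P_C(I-\lambda A)\,P_C(I-\mu B),\qquad \Omega=F(G).$$

Then the solutions of (1.3) are exactly the pairs $(x^*,P_C(x^*-\mu Bx^*))$ with $x^*\in\Omega$.

Ceng, Wang and Yao [6] used this reformulation to approximate a point of $\Omega$ fixed by one nonexpansive mapping, and Saejung and Wongchan [9] gave a short proof of their result. Zhang, Zhao and Dong [14] treated $N$ strict pseudo-contractions $S_i$ and a contraction $f$ by the scheme

$$\begin{cases}y_n=P_C(x_n-\mu Bx_n),\\ V_n^{\delta_n}=\delta_nI+(1-\delta_n)\sum_{i=1}^N\eta_i^{(n)}S_i,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nV_n^{\delta_n}P_C(y_n-\lambda Ay_n).\end{cases}\tag{1.4}$$

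Their main result [14, Theorem 3.1] is Theorem 3.1 below with the additional assumptions

$$\rho<\tfrac12,\qquad \delta_{n+1}-\delta_n\to0,\qquad \eta_i^{(n+1)}-\eta_i^{(n)}\to0\quad(1\le i\le N).\tag{1.5}$$

Their proof has nine steps and relies, among other tools, on lemmas of Suzuki [11] and Xu [12].

A shorter route goes through general theorems on strongly quasi-nonexpansive sequences of mappings, such as that of Aoyama and Kohsaka [1]. That route also avoids (1.5), so our contribution is the proof rather than the weaker hypotheses. The usual argument for such theorems first bounds the iterates and then, following Maingé [8], distinguishes whether their distance to the expected limit is eventually monotone. Lemmas on real sequences that package or replace this distinction appear in [7, 10] and, recently, in [2, Lemma 3.1]. Another known device keeps the residual, divided by $\alpha_n$, inside the error term of Xu's lemma. It is used for split problems (see, e.g., [13]), where the iterates are again bounded first. Step 2 below is a form of that device.

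In this paper we start from the expansion of $\|x_{n+1}-\bar x\|^2$ that opens the last step in [14], where $\bar x$ is the expected limit, and we keep the negative terms discarded there. At any index where the desired recursion fails, these terms bound $x_{n+1}$ and control both $x_{n+1}-x_n$ and all the fixed point residuals. Weak compactness then shows that there are only finitely many such indices. This replaces the separate proofs of boundedness and asymptotic regularity, as well as the case distinction. Apart from (1.1), we use without proof only Banach's contraction principle and the basic properties of weak convergence.

## 2. Preliminaries

The two lemmas of this section are standard. For the first see [4, 5]; the second says that $G$ is averaged, see [3]. We prove both in full.

**Lemma 2.1.** *Let $T:C\to C$ be a $\kappa$-strict pseudo-contraction.*

(a) *$F(T)$ is closed and convex.*

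(b) *If $z_k\in C$, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $z\in F(T)$.*

(c) *If $p\in F(T)$, $x\in C$ and $\delta\in[\kappa,1]$, then $\|\delta x+(1-\delta)Tx-p\|\le\|x-p\|$.*

*Proof.* With $R=I-T$, expanding the square in the definition gives

$$(1-\kappa)\|Rx-Ry\|^2\le2\langle Rx-Ry,\;x-y\rangle,\qquad\forall x,y\in C.\tag{2.1}$$

(a) Every $p\in F(T)$ satisfies $(1-\kappa)\|Rx\|^2\le2\langle Rx,x-p\rangle$ for all $x\in C$. Conversely, a point $p\in C$ with this property is fixed, as the choice $x=p$ shows. Each of these conditions on $p$ defines a closed convex set.

(b) Since $C$ is weakly closed, $z\in C$. Taking $x=z_k$ and $y=z$ in (2.1) and passing to the limit gives $(1-\kappa)\|Rz\|^2\le0$.

(c) By (2.1) with $y=p$,

$$\|x-p-(1-\delta)Rx\|^2\le\|x-p\|^2-(1-\delta)(\delta-\kappa)\|Rx\|^2.\qquad\square$$

**Lemma 2.2.** *Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$. Put $c=\frac12\min\{1-\frac{\lambda}{2\alpha},\,1-\frac{\mu}{2\beta}\}>0$. Then*

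$$\|Gx-Gy\|^2\le\|x-y\|^2-c\|(I-G)x-(I-G)y\|^2,\qquad\forall x,y\in C.$$

*In particular, Lemma 2.1 applies to $G$ with $\kappa=0$.*

*Proof.* Let $h=x-y$, $g=Ax-Ay$ and $q=P_C(I-\lambda A)x-P_C(I-\lambda A)y$. By (1.2), $\|q\|^2\le\langle h-\lambda g,q\rangle$. Hence

$$\langle h-q,q\rangle\ge\lambda\langle g,h\rangle-\lambda\langle g,h-q\rangle\ge\lambda\alpha\|g\|^2-\lambda\|g\|\,\|h-q\|\ge-\frac{\lambda}{4\alpha}\|h-q\|^2,$$

and so

$$\|h\|^2-\|q\|^2=\|h-q\|^2+2\langle h-q,q\rangle\ge2c\|h-q\|^2.$$

The same estimate holds for $P_C(I-\mu B)$. Apply it to the two factors of $G$ in turn, with $h_1=P_C(I-\mu B)x-P_C(I-\mu B)y$ and $h_2=Gx-Gy$, to get

$$\|h\|^2-\|h_2\|^2\ge2c\big(\|h-h_1\|^2+\|h_1-h_2\|^2\big)\ge c\|h-h_2\|^2.\qquad\square$$

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $A,B:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively, that $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$, and that $f:C\to C$ is a contraction with coefficient $\rho\in[0,1)$. For $1\le i\le N$, let $S_i:C\to C$ be a $\kappa_i$-strict pseudo-contraction. Put $\kappa=\max_i\kappa_i$, and assume that*

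$$\mathcal F=\Omega\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset.$$

*Let $\alpha_n,\beta_n,\gamma_n,\delta_n,\eta_i^{(n)}\in[0,1]$ satisfy*

(C1) *$\alpha_n+\beta_n+\gamma_n=1$ for all $n$;*

(C2) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C3) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

(C4) *$\kappa\le\delta_n\le b$ for all $n$ and some $b<1$;*

(C5) *$\sum_{i=1}^N\eta_i^{(n)}=1$ for all $n$, and $\inf_n\eta_i^{(n)}>0$ for each $i$.*

*Then, for every $x_1\in C$, the sequence (1.4) converges strongly to the unique point $\bar x$ with $\bar x=P_{\mathcal F}f(\bar x)$. The pair $(\bar x,\bar y)$, where $\bar y=P_C(\bar x-\mu B\bar x)$, solves (1.3).*

*Proof.* By Lemma 2.1(a), $\mathcal F$ is closed and convex. So $P_{\mathcal F}f$ is a contraction of $C$ and has a unique fixed point $\bar x$. As $\bar x\in\Omega$, the pair $(\bar x,\bar y)$ solves (1.3). Put $v=f(\bar x)-\bar x$. By (1.1) for $\mathcal F$,

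$$\langle v,z-\bar x\rangle\le0,\qquad\forall z\in\mathcal F.\tag{3.1}$$

Write

$$\sigma=1-\rho,\qquad a_n=\|x_n-\bar x\|^2,\qquad t_n=Gx_n,\qquad w_{n,i}=\delta_nt_n+(1-\delta_n)S_it_n.$$

The scheme then reads

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\sum_{i=1}^N\eta_i^{(n)}w_{n,i},\tag{3.2}$$

and Lemmas 2.1(c) and 2.2 give

$$\|w_{n,i}-\bar x\|^2\le\|t_n-\bar x\|^2\le a_n-c\|x_n-t_n\|^2.\tag{3.3}$$

**Step 1: The basic inequality.**

The contraction property, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and (3.3) yield

$$\begin{aligned}
2\langle f(x_n)-\bar x,\;x_{n+1}-\bar x\rangle&\le\rho(a_n+a_{n+1})+2\langle v,x_{n+1}-\bar x\rangle,\\
2\langle x_n-\bar x,\;x_{n+1}-\bar x\rangle&=a_n+a_{n+1}-\|x_n-x_{n+1}\|^2,\\
2\langle w_{n,i}-\bar x,\;x_{n+1}-\bar x\rangle&\le a_n+a_{n+1}-c\|x_n-t_n\|^2-\|w_{n,i}-x_{n+1}\|^2.
\end{aligned}$$

Add these with the weights $\alpha_n$, $\beta_n$ and $\gamma_n\eta_i^{(n)}$. By (3.2), the left sides sum to $2a_{n+1}$. Since $\rho\alpha_n+\beta_n+\gamma_n=1-\sigma\alpha_n$, we obtain

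$$a_{n+1}\le(1-\sigma\alpha_n)a_n+\big[\,2\alpha_n\langle v,x_{n+1}-\bar x\rangle-\sigma\alpha_na_{n+1}-D_n\,\big],\tag{3.4}$$

where

$$D_n=\beta_n\|x_n-x_{n+1}\|^2+c\gamma_n\|x_n-t_n\|^2+\gamma_n\sum_{i=1}^N\eta_i^{(n)}\|w_{n,i}-x_{n+1}\|^2\ge0.$$

**Step 2: For each $\varepsilon>0$, the bracket in (3.4) is at most $\sigma\alpha_n\varepsilon$ for all large $n$.**

Otherwise there is an infinite set $J$ of indices with

$$D_n+\sigma\alpha_n(a_{n+1}+\varepsilon)<2\alpha_n\langle v,x_{n+1}-\bar x\rangle,\qquad\forall n\in J.\tag{3.5}$$

For $n\in J$ this forces $\alpha_n>0$ and

$$\sigma\big(\|x_{n+1}-\bar x\|^2+\varepsilon\big)<2\langle v,x_{n+1}-\bar x\rangle.\tag{3.6}$$

Hence $\|x_{n+1}-\bar x\|\le2\|v\|/\sigma$, and then (3.5) gives $D_n\le4\alpha_n\|v\|^2/\sigma$. After shrinking $J$, we therefore have $x_{n+1}\rightharpoonup z$ for some $z$, and $D_n\to0$. All limits in this step are taken along $J$.

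By (C1)–(C3) and (C5), each coefficient in $D_n$ has a positive lower limit. Thus the mutual distances of $x_{n+1}$, $x_n$, $t_n$ and $w_{n,i}$ tend to $0$. In particular, $x_n\rightharpoonup z$, $t_n\rightharpoonup z$, and

$$x_n-Gx_n\to0,\qquad\|t_n-S_it_n\|\le\frac{\|t_n-w_{n,i}\|}{1-b}\to0\quad(1\le i\le N).$$

Lemma 2.1(b) gives $z\in\mathcal F$. Now (3.6) and (3.1) imply $\sigma\varepsilon\le2\langle v,z-\bar x\rangle\le0$, a contradiction.

**Step 3: $x_n\to\bar x$.**

Fix $\varepsilon>0$. By Steps 1 and 2, there is an $m$ such that $a_{n+1}-\varepsilon\le(1-\sigma\alpha_n)(a_n-\varepsilon)$ for all $n\ge m$. Iterating and using (C2), we get

$$a_{n+1}-\varepsilon\le a_m\prod_{k=m}^n(1-\sigma\alpha_k)\longrightarrow0.$$

So $\limsup_na_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to\bar x$. $\square$

The two corollaries in [14] follow as well, again without (1.5).

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1 with $B=A$ and $\lambda,\mu\in(0,2\alpha)$. Then (1.4) converges strongly to $\bar x=P_{\mathcal F}f(\bar x)$, and $(\bar x,P_C(\bar x-\mu A\bar x))$ solves (1.3) with $B=A$.*

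*Proof.* Take $\beta=\alpha$ in Theorem 3.1. $\square$

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.1, with $f(x_n)$ replaced in (1.4) by a fixed $u\in C$. Then $\{x_n\}$ converges strongly to $\bar x=P_{\mathcal F}u$, and $(\bar x,P_C(\bar x-\mu B\bar x))$ solves (1.3).*

*Proof.* A constant mapping is a contraction with coefficient $0$. $\square$
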